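\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}

\title{Polynomial-Time Learning of Approximate LP Compressions\\ and the Price of Asymmetry}
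\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear program (LP) with $d$ variables and $m$ constraints that is solved many times with random costs. A small subspace may contain a good solution for most costs even when the optimizers span the whole space. We ask whether such a subspace can be learned efficiently. We give a polynomial-time algorithm that uses $n$ sampled costs to produce a reduced LP with $K$ variables, all of whose solutions are feasible. Objective values are measured from an interior anchor. With high confidence, the mean squared relative shortfall of the reduced LP against every $k$-dimensional subspace through the anchor is
\[
\widetilde O\Bigl(\kappa^2\,\frac kK\Bigl(1+\frac d{n+1}\Bigr)\Bigr),
\]
where $\kappa$ is the asymmetry of the feasible region about the anchor. Nothing is assumed about the cost distribution. For centrally symmetric regions, $\kappa=1$, and for $k\le K\le d/8$ this rate is optimal up to logarithmic factors even among computationally unbounded learners. For arbitrary polytopes we obtain guarantees free of $\kappa$, either by allowing a feasibility tolerance or by restricting the average slacks of the competing solutions. Some restriction is necessary. Unless NP has randomized quasipolynomial-time algorithms, no efficient learner with $2^{(\log m)^{1-\varepsilon}}$ variables attains a tenth of the optimum on all polytopes, even when a two-dimensional subspace contains an optimizer of every cost.
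\end{abstract}

\section{Introduction}

When the same constraints are paired with a stream of different objectives, it pays to spend time once on a smaller model. The usual way to do this for an LP is to confine the variables to a subspace, which may be random \citep{vu2018,dambrosio2020} or fitted to past instances \citep{sakaue2024,iwata2025}. Let
\begin{equation}\label{eq:lp}
\max_{x\in\X}c^\top x,\qquad \X=\{x\in\RR^d:Ax\le b\},
\end{equation}
be a family of LPs over a polytope with $m$ constraints, where $c$ is drawn from an unknown distribution $P_c$.

\citet{ye2026solving} analyze the exact version of this problem. The smallest affine subspace that preserves all optimizer sets is the affine hull of the reachable optimizers. If it has dimension $d^\star$, then the hull of the optimizers of $n$ sampled costs is exact on a new cost with probability $1-\widetilde O(d^\star/n)$. This is useful when the optimizers themselves are low-dimensional, possibly after discarding rare costs. Exactness is fragile, however. In Example~\ref{ex:hidden}, a single line recovers $99\%$ of the expected optimum, while the optimizers are uniform on the vertices of a cube and reveal nothing about that line. This leads to our question:

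\begin{quote}
If some $k$-variable reformulation of an LP is nearly optimal on most costs, can one of comparable size and quality be learned in polynomial time, and from how many samples?
\end{quote}

Two obstacles stand in the way. First, the value of the reduced LP is a nonconcave and discontinuous function of the subspace. The methods of \citet{sakaue2024} and \citet{iwata2025} have generalization bounds, but these bounds do not say that training finds a good subspace. Second, the training costs carry no labels for this task. Each cost has many near-optimal solutions, and the learner must choose among them so that its choices have low rank.

We address both by learning an ellipsoid inscribed in $\X$ and drawing the subspace at random from it. Each training cost yields a dual residual, which identifies a direction in which the ellipsoid should grow. A volume argument shows that about $d$ such updates suffice, whatever the value of $k$.

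\subsection{Our contributions}

\begin{enumerate}[leftmargin=1.4em,itemsep=3pt]
\item \textbf{A polynomial-time learner that competes with every small subspace.}
Let $\kappa$ be the asymmetry of $\X$ about an interior anchor, and measure objective values from that anchor. From $O(d\log m)$ samples, our algorithm builds a reduced LP with $O(\kappa^2k\log m/\varepsilon^2)$ variables. Its expected relative shortfall against any $k$-dimensional subspace through the anchor is at most $\varepsilon$ (Theorem~\ref{thm:main}). The comparison is made cost by cost and holds for all such subspaces at once. To our knowledge, this is the first efficient method for learning LP projections with a guarantee against the best inexact projection of a given size.

\item \textbf{The optimal exchange rate between data and dimension.}
For centrally symmetric polytopes, the mean squared shortfall is $\widetilde O(\frac kK(1+\frac d{n+1}))$. For $k\le K\le d/8$, no learner improves on this by more than logarithmic factors (Theorem~\ref{thm:lower}). Thus, for a small constant error and $K\gtrsim k$, the requirement is $nK\gtrsim kd$ up to logarithms. Doubling the number of reduced variables halves the data needed.

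\item \textbf{Guarantees for arbitrary polytopes, and a computational barrier.}
For any polytope, $\kappa$ can be replaced by $1/\theta$ if each constraint may be violated by a $\theta$ fraction of its largest slack (Corollary~\ref{cor:tolerance}). With exact feasibility, $\widetilde O(\Lambda^2k^2/\varepsilon^3)$ variables suffice to compete with any $k$-variable rule whose average slacks are at most $\Lambda$ times those of the optimizers (Theorem~\ref{thm:balanced}). An unrestricted guarantee is impossible unless NP has randomized quasipolynomial-time algorithms. Under the same assumption, the polynomial dependence on $\kappa$ and on $\log m$ is necessary up to the exponents (Theorem~\ref{thm:hard}).
\end{enumerate}

\subsection{Related work}

\paragraph{Exact compression.}
\citet{bennouna2026} identify the span of optimizer differences as the information needed to solve \eqref{eq:lp} over an open convex cost set. \citet{ye2026learning} learn this span from samples, and \citet{ye2026solving} use it to reformulate LPs and integer programs. These results preserve optimizers and do not depend on $\kappa$. Ours preserve objective values approximately, and they apply when no small exact compression exists. Adding the two learned subspaces retains both guarantees.

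\paragraph{Learned and random projections.}
\citet{sakaue2024} bound the pseudo-dimension of $k$-dimensional LP projections between $\Omega(dk)$ and $\widetilde O(dk^2)$, in a model where the constraints may also vary. They propose training by principal component analysis (PCA) and by gradient ascent. \citet{iwata2025} generate instance-specific projections, and \citet{nguyen2025} treat quadratic programs. We need only $\widetilde O(d)$ samples because we return a somewhat larger subspace and do not rely on uniform convergence. Recent analyses of oblivious random projections bound the loss through the spectrum of $A$ \citep{vu2026} or through chaining functionals and dual norms \citep{dey2026}. They do not compare against the best subspace for a cost distribution. Data-dependent sketching covariances have been used for regularized regression by \citet{lacotte2019}.

\paragraph{Tools that we borrow.}
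Relaxing rank to a factorization norm through John's theorem, and returning to low rank by random projection, is the method of \citet{linial2007} and \citet{lee2009} for approximate matrix rank. Semidefinite relaxations for online matrix prediction appear in \citet{hazan2012}, and with a log-determinant regularizer in \citet{christiano2014}. Restoring feasibility by shrinking toward an interior point is standard \citep{dambrosio2020}. Our hardness proof is in the tradition of reductions from two-prover games to quadratic programming \citep{feige1992,bellare1995}. The main new ingredient is the dual residual update. It bounds the shortfall against all subspaces by a single quadratic form, to which a log-determinant potential applies.

\section{Preliminaries}

We assume that equalities have been eliminated, so that $\X$ is a full-dimensional polytope, and that the rows $A_j$ of $A$ and the costs are nonzero. Write $s_j(x)=b_j-A_jx$ for the $j$th slack and $\omega_j=\max_{x\in\X}s_j(x)$. Fix an interior anchor $x_0$. Unless stated otherwise, we translate $x_0$ to the origin and rescale the rows, so that
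\[
\X=\{x:Ax\le\one\},\qquad \B:=\X\cap(-\X)=\{x:|a_j^\top x|\le1\text{ for all }j\},
\]
where $a_j^\top$ is the $j$th rescaled row. The gauge of $\X$ is $\|x\|_\X=\max_ja_j^\top x$.

The \emph{asymmetry} $\kappa\ge1$ is the least number with $\X\subseteq\kappa\B$. It equals one exactly when $\X$ is symmetric about the anchor, as for circulations in a capacitated undirected network. Suppose that $\X$ is given by equalities and bounds $0\le x\le u$, and that the anchor satisfies $\theta u\le x_0\le(1-\theta)u$. Then $\kappa\le1/\theta$. The best anchor can be found by linear programming and has $\kappa\le d$, with equality for a simplex.

For a linear subspace $V$, let $v_V(c)=\max\{c^\top x:x\in\X\cap V\}\ge0$. Any affine restriction of dimension $k$ lies in a linear subspace of dimension $k+1$, so little is lost by working with linear subspaces. A learner returns $U\in\RR^{d\times K}$, and future instances are solved as
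\begin{equation}\label{eq:reduced}
\hat v(c):=\max\{(U^\top c)^\top z: AUz\le\one\}=v_{\range(U)}(c).
\end{equation}
The \emph{relative shortfall} of a value $\lambda\ge0$ against a value $\mu$ is
\[
\phi(\lambda,\mu)=(1-\lambda/\mu)_+\ \text{ if }\mu>0,\qquad \phi(\lambda,\mu)=0\ \text{ otherwise}.
\]
We write $\ell_V(c)=\phi(\hat v(c),v_V(c))$. Outperforming $V$ on one cost earns no credit on another.

Ellipsoids centered at the anchor and inscribed in $\X$ correspond to the compact convex set
\[
\Sc=\{\Gamma\succeq0:\ a_j^\top\Gamma a_j\le1\text{ for all }j\}.
\]
For $\Gamma\succeq0$, put $\|u\|_\Gamma=(u^\top\Gamma u)^{1/2}$ and $r_\Gamma(x)=\sup\{u^\top x:\|u\|_\Gamma\le1\}\in[0,\infty]$. The ellipsoid of $\Gamma$ is $\{x:r_\Gamma(x)\le1\}$. If $\Gamma=MM^\top$, then $r_\Gamma(x)=\min\{\|z\|_2:Mz=x\}$. We use the theorem of \citet{john1948} in the following form.

\begin{theorem}\label{thm:john}
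For every linear subspace $V$ of dimension $k$, there is $\Gamma\in\Sc$ with $r_\Gamma(x)\le\sqrt k$ for all $x\in\B\cap V$.
\end{theorem}

\section{LP Compression via Inscribed Ellipsoids}

Proofs are deferred to Appendix~\ref{app:proofs}.

\subsection{Approximate reduction from an ellipsoid}\label{sec:reduction}

We first show why the optimizers are not enough.

\begin{example}[A good line that the optimizers hide]\label{ex:hidden}
Let $\X=[-1,1]^d$, fix $\sigma\in\{\pm1\}^d$ and $\xi\in(0,1)$, and let $c=z+(1-\xi)\sigma$ with $z$ uniform on $\{\pm1\}^d$. The unique optimizer is $z$, and the expected optimum is $d$. The line through $\sigma$ has expected value at least $(1-\xi)d$. Yet exact compression with probability above $1/2$ needs all $d$ dimensions. Moreover, for any method that computes a $K$-dimensional subspace from training optimizers alone, such as their span or PCA, there is a $\sigma$ for which its expected value is at most $\sqrt{2Kd}$. Theorem~\ref{thm:main} below attains $(1-2\xi)d$ with $K=O(\xi^{-2}\log d)$.
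\end{example}

For positive definite $\Sigma\in\Sc$ and $\tau>0$, define the \emph{surrogate value}
\begin{equation}\label{eq:surrogate}
N_\tau(\Sigma,c)=\min_{y\ge0}\ \max\bigl\{\one^\top y,\ \tau^{-1}\|c-A^\top y\|_\Sigma\bigr\}.
\end{equation}
This is the dual of \eqref{eq:lp} with the equation $A^\top y=c$ relaxed. It is a second-order cone program, and its value is positive. It has two useful properties. First, a random subspace drawn from $\Sigma$ attains it.

\begin{proposition}[Rounding]\label{prop:round}
Let $M\in\RR^{d\times p}$ be such that $\Sigma=MM^\top\in\Sc$ is positive definite. Let $\tau\in(0,1]$ and let $\Xi$ be uniform on $\{\pm1\}^{p\times K}$. For every $c$,
\[
\PP\bigl[v_{\range(M\Xi)}(c)<N_\tau(\Sigma,c)\bigr]\le4(m+1)e^{-K\tau^2/108}.
\]
\end{proposition}

Second, every point that beats the surrogate must be correlated with one vector, the dual residual.

\begin{proposition}[Residual]\label{prop:residual}
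Suppose that $y\ge0$ and $\lambda$ satisfy
\begin{equation}\label{eq:approxdual}
\max\bigl\{\one^\top y,\ \tau^{-1}\|c-A^\top y\|_\Sigma\bigr\}\le\lambda\le(1+\tau)N_\tau(\Sigma,c),
\end{equation}
and set $u=(c-A^\top y)/(\tau\lambda)$. Then $\|u\|_\Sigma\le1$. For every $\Gamma\in\Sc$ and every $x\in\X$ with $r_\Gamma(x)<\infty$,
\[
\phi\bigl(N_\tau(\Sigma,c),\,c^\top x\bigr)\le\tau\,(1+\|u\|_\Gamma)\max\{1,r_\Gamma(x)\}.
\]
\end{proposition}

The residuals are short in the learner's ellipsoid by construction. It remains to make them short, on average, in every inscribed ellipsoid.

\subsection{Learning the ellipsoid from samples}\label{sec:learning}

Algorithm~\ref{alg:main} starts from the largest inscribed ellipsoid centered at the anchor. It then trades volume for width along the residuals seen so far. A logarithmic number of independent runs are averaged, which makes the guarantee hold for all competitors simultaneously. The algorithm does not need to know $k$ or $\kappa$.

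\begin{algorithm}[t]
\caption{Learning approximate LP compression}\label{alg:main}
\begin{algorithmic}[1]
\Require $\X=\{Ax\le\one\}$, budget $K$, confidence $\delta$, $n$ training costs, and deterministic solvers.
\Ensure A compression matrix $U$ with at most $K$ columns.
\State If $K\ge d$, return $I_d$.
\State Set $L=\log(m/\delta)$, $J=\lceil4L\rceil$, $T=\lfloor n/J\rfloor$, and pick a rational $\tau\in[42\sqrt{L/K},\,43\sqrt{L/K}]$.
\For{$i=1,\dots,J$}
  \State Take $T$ unused training costs $c_1,\dots,c_T$ and set $H_0=0$.
  \For{$t=1,\dots,T+1$}
    \State Let $S_t$ denote the maximizer of $\log\det S+\frac14\langle H_{t-1},S\rangle$ over $S\in\Sc$.
    \State Compute $M_t\in\RR^{d\times d}$ such that $\Sigma_t=M_tM_t^\top$ satisfies $\frac12S_t\preceq\Sigma_t\preceq S_t$.\label{line:ellipsoid}
    \State If $t\le T$, compute the residual $u_t$ of $(\Sigma_t,c_t)$ and set $H_t=H_{t-1}+u_tu_t^\top$.\label{line:residual}
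  \EndFor
  \State Draw $M^{(i)}$ uniformly from $M_1,\dots,M_{T+1}$ and $\Xi^{(i)}$ uniformly from $\{\pm1\}^{d\times K}$.
\EndFor
\State \Return $U=\sum_{i=1}^JM^{(i)}\Xi^{(i)}$.
\end{algorithmic}
\end{algorithm}

Throughout, $K\ge1$, $n\ge0$, $\delta\in(0,1/2]$ and $L=\log(m/\delta)$. We set
\begin{equation}\label{eq:Delta}
\Delta=C\,\frac LK\Bigl(1+\frac{dL}{n+1}\Bigr),
\end{equation}
where $C$ is a universal constant. The value $C=10^6$ works, and we have not optimized it. Confidence refers to the i.i.d.\ training costs and the algorithm's coins. The symbol $\EE_c$ refers to a fresh cost from $P_c$.

\begin{theorem}[Ellipsoid certificate and tractability]\label{thm:cert}
For every polytope, interior anchor and cost distribution, Algorithm~\ref{alg:main} has the following property with probability at least $1-\delta$. For all $\Gamma\in\Sc$ and all measurable maps $q:\RR^d\to\X$,
\begin{equation}\label{eq:cert}
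\EE_c\left[\left(\frac{\phi(\hat v(c),\,c^\top q(c))}{\max\{1,\ r_\Gamma(q(c))\}}\right)^{2}\right]\le\Delta .
\end{equation}
On rational input, the algorithm runs in time polynomial in the input length and $\log(1/\delta)$.
\end{theorem}

Combining this with Theorem~\ref{thm:john} gives our main result.

\begin{theorem}[Competing with every subspace]\label{thm:main}
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main} satisfies
\[
\EE_c\bigl[\ell_V(c)^2\bigr]\le\kappa^2\dim(V)\,\Delta
\]
simultaneously for all linear subspaces $V\subseteq\RR^d$.
\end{theorem}

\paragraph{A prescribed probability of near-optimality.}
Suppose that some $k$-dimensional subspace attains a $1-\eta$ fraction of the optimum with probability $1-\rho$. By Markov's inequality, \eqref{eq:reduced} attains a $1-\eta-\varepsilon$ fraction with probability at least $1-\rho-\kappa^2k\Delta/\varepsilon^2$. The learner is not told which costs make up the excluded mass $\rho$. When $n\ge dL$, taking $K\ge2C\kappa^2kL/\varepsilon^2$ gives $\EE_c\ell_V(c)\le\varepsilon$ for every $V$ of dimension $k$.

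\paragraph{Implementation.}
Each training cost requires one log-determinant maximization and one second-order cone program, both to modest accuracy. The reduced LP keeps all $m$ constraints and is generally dense. The algorithm of \citet{clarkson1995} solves it, in expectation, with $O(mK^2\log m)$ arithmetic operations and $O(K\log m)$ calls to LPs with $O(K^2)$ constraints.

\subsection{Arbitrary polytopes and changing constraints}\label{sec:general}

Theorem~\ref{thm:main} is vacuous when $\kappa$ is large, as it is for a simplex. Theorem~\ref{thm:cert} gives two ways around this. The first relaxes the constraints of the learner but not those of its competitor. For both, we return to the original coordinates and measure values from $x_0$.

\begin{corollary}[Feasibility tolerance]\label{cor:tolerance}
Let $x_0$ be any point of $\X$, possibly a vertex, and let $\theta\in(0,1]$. Run Algorithm~\ref{alg:main} on $\X^\theta=\{x:Ax\le b+\theta\omega\}$ with anchor $x_0$, and let $\hat v$ be the reduced value over $\X^\theta$. With probability at least $1-\delta$, every linear subspace $V$ satisfies
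\[
\EE_c\Bigl[\phi\Bigl(\hat v(c),\ \max_{x\in\X\cap(x_0+V)}c^\top(x-x_0)\Bigr)^2\Bigr]\le\theta^{-2}\dim(V)\,\Delta .
\]
\end{corollary}

The second keeps exact feasibility and learns the anchor. Let $x^\star(c)$ be the optimizer returned by a fixed deterministic polynomial-time LP solver, and put
\[
\bar s_j=\max\bigl\{\EE_c\,s_j(x^\star(c)),\ \omega_j/(d+1)\bigr\}.
\]

\begin{definition}[$\Lambda$-balanced rule]
A \emph{$k$-variable rule} consists of an event $E$ of costs and a measurable map $q$ from $E$ into the intersection of $\X$ with an affine subspace of dimension at most $k$. The rule is \emph{$\Lambda$-balanced} if $\EE_c[1_E\,s_j(q(c))]\le\Lambda\bar s_j$ for every constraint $j$.
\end{definition}

Every exact compression gives a $1$-balanced rule, with $E$ the event of exactness and $q=x^\star$. For an LP in standard form, a rule is $\Lambda$-balanced if, on average, it uses each variable at most $\Lambda$ times as heavily as the optimizers do. It need not be close to the optimizer on any individual cost.

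\begin{theorem}[Learning with an estimated anchor]\label{thm:balanced}
There is a polynomial-time learner with the following guarantee for every polytope and cost distribution. Given $n\ge16(d+1)L$ costs, it returns an interior anchor $x_0$ and a matrix $U$ with at most $K$ columns. With probability at least $1-2\delta$, for all $k,\Lambda\ge1$ and all $\Lambda$-balanced $k$-variable rules $(E,q)$,
\[
\EE_c\Bigl[1_E\,\phi\bigl(\hat v(c),\,c^\top(q(c)-x_0)\bigr)\Bigr]\le\Bigl(\frac{242\,C\Lambda^2k^2L}{K}\Bigr)^{1/3}.
\]
\end{theorem}

The same algorithm also tolerates feasible regions that vary around a common core.

\begin{corollary}[Changing constraints]\label{cor:changing}
Let $\B=\{x:|a_j^\top x|\le1,\ j\le m\}$ be a known polytope, and define $\Sc$ from its rows. Suppose that the instances are i.i.d.\ pairs $(c,\X')$, where $\X'=\{x:A'x\le\one\}$ satisfies $\B\subseteq\X'\subseteq\kappa\B$. Use each instance's own matrix $A'$ in \eqref{eq:surrogate} and \eqref{eq:reduced}. Then Theorem~\ref{thm:main} holds, with the expectation taken over a fresh instance.
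\end{corollary}

\section{Lower Bounds}\label{sec:lower}

\paragraph{Samples and dimension.}
Both terms in the rate of Theorem~\ref{thm:main} are needed, already on the cube, where $\kappa=1$ and $m=2d$.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $\X=[-1,1]^d$, $1\le k\le K\le d/8$ and $n\ge0$. For every randomized learner that maps $n$ costs to a subspace of dimension at most $K$, there are a distribution $P_c$ and a subspace $V$ of dimension at most $k$ such that
\[
\EE\bigl[\ell_V(c)^2\bigr]\ge\frac1{512}\min\Bigl\{1,\ \frac kK\Bigl(1+\frac d{n+1}\Bigr)\Bigr\}.
\]
The expectation includes the training costs and the learner's coins. The bound $\frac1{256}\min\{1,\frac{kd}{K(n+1)}\}$ holds even if $V$ is required to contain an optimizer of every cost in the support.
\end{theorem}

The last statement contrasts with exact compression. A $k$-dimensional subspace containing \emph{all} optimizers can be learned from $\widetilde O(k)$ samples \citep{ye2026solving}. If it is only known to contain \emph{one} optimizer of each cost, then $\Omega(kd/K)$ samples are needed for a small constant error.

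\paragraph{Computation.}
We next show that even a very modest goal is intractable without a restriction such as small $\kappa$. Call a randomized polynomial-time algorithm with sample access to $P_c$ a \emph{weak learner with budget $K$} if it meets the following requirement. Whenever a subspace of dimension at most two contains an optimizer of every cost in the support, the algorithm returns, with probability at least $2/3$, a subspace of dimension at most $K$ with $\EE_c[\hat v(c)/v_{\RR^d}(c)]\ge1/10$. Theorem~\ref{thm:main} gives a weak learner with budget $O(\kappa^2\log m)$.

\begin{theorem}[Hardness]\label{thm:hard}
There is a constant $\alpha>0$ such that, unless NP has randomized algorithms running in time $2^{\operatorname{polylog}}$, there is no weak learner with any of the following budgets:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $2^{(\log m)^{1-\varepsilon}}$ on products of simplices, for any fixed $\varepsilon\in(0,1)$;
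\item $\kappa^\alpha(\log m)^p$ on products of simplices, for any fixed $p$;
\item $(\log m)^\alpha$ on centrally symmetric polytopes.
\end{enumerate}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no weak learner with constant budget on either class. In all cases the anchor is the centroid.
\end{theorem}

Each individual LP over a product of simplices is trivial to solve. The difficulty lies entirely in choosing solutions for different costs that fit into one small subspace.

\section{Conclusion}

We showed that approximate LP compressions can be learned in polynomial time, with an overhead in dimension that is polynomial in the asymmetry, in the inverse accuracy and in the logarithm of the number of constraints. For symmetric polytopes, the resulting tradeoff between samples and variables is optimal up to logarithms. For general polytopes, efficient learning is possible with a feasibility tolerance or against balanced rules, and it is hard without any restriction. Several questions remain. Our upper and lower bounds do not agree on the exponents of $\kappa$ and $\log m$, and we do not know whether the rate in Theorem~\ref{thm:balanced} is tight. Random rounding destroys sparsity and integrality, so the method does not apply to integer programs. The constants are large, and we have not evaluated the method numerically.

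\appendix

\section{Deferred proofs}\label{app:proofs}

\subsection{Proofs for Subsection~\ref{sec:reduction}}

We begin with the primal form of the surrogate.

\begin{lemma}\label{lem:dual}
$\displaystyle N_\tau(\Sigma,c)=\max_{x\ne0}\frac{c^\top x}{\|x\|_\X+\tau r_\Sigma(x)}$.
\end{lemma}

\begin{proof}
Let $D=\{A^\top y:y\ge0,\ \one^\top y\le1\}+\{w:\|w\|_\Sigma\le\tau\}$. By \eqref{eq:surrogate}, $N_\tau(\Sigma,c)$ is the least $\lambda$ with $c\in\lambda D$. The set $D$ is compact and convex, with support function $\|x\|_\X+\tau r_\Sigma(x)$. Hence $c\in\lambda D$ if and only if $c^\top x\le\lambda(\|x\|_\X+\tau r_\Sigma(x))$ for all $x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
\citet{achlioptas2003} shows that, for fixed $z$ and $\theta\in(0,1)$, the inequality $|K^{-1}\|\Xi^\top z\|_2^2-\|z\|_2^2|\le\theta\|z\|_2^2$ fails with probability at most
$2\exp(-\frac K2(\frac{\theta^2}2-\frac{\theta^3}3))\le2e^{-K\theta^2/12}$.
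Apply this to the sum and the difference of two unit vectors, and rescale. For fixed $g$ and $z$, we obtain
\begin{equation}\label{eq:jl}
|K^{-1}g^\top\Xi\Xi^\top z-g^\top z|\le\theta\|g\|_2\|z\|_2
\end{equation}
with probability at least $1-4e^{-K\theta^2/12}$.

Write $N=N_\tau(\Sigma,c)$ and $\theta=\tau/3$. The point $\Sigma c/\|c\|_\Sigma$ has $r_\Sigma=1$ and therefore lies in $\X$. Testing it in Lemma~\ref{lem:dual} gives $\|c\|_\Sigma\le(1+\tau)N\le2N$.

Let $x$ attain the maximum in Lemma~\ref{lem:dual}, let $r=r_\Sigma(x)$, and write $x=Mz$ with $\|z\|_2=r$. Put $\hat x=K^{-1}M\Xi\Xi^\top z\in\range(M\Xi)$. Outside an event of the stated probability, \eqref{eq:jl} holds for $g=M^\top c$ and for every $g=M^\top a_j$. Since $\|M^\top a_j\|_2\le1$, we then have
\[
\|\hat x\|_\X\le\|x\|_\X+\theta r,\qquad
c^\top\hat x\ge N(\|x\|_\X+3\theta r)-2N\theta r=N(\|x\|_\X+\theta r).
\]
Thus $\hat x/(\|x\|_\X+\theta r)$ is feasible and has value at least $N$.
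\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:residual}]
The bound $\|u\|_\Sigma\le1$ is part of \eqref{eq:approxdual}. Since $Ax\le\one$ and $y\ge0$,
\[
c^\top x=y^\top Ax+\tau\lambda\,u^\top x\le\lambda\bigl(1+\tau\|u\|_\Gamma r_\Gamma(x)\bigr)\le N_\tau(\Sigma,c)\,(1+\tau)\bigl(1+\tau\|u\|_\Gamma r_\Gamma(x)\bigr).
\]
For $s,t\ge0$ we have $1-\frac1{(1+s)(1+t)}\le s+t$. The shortfall is therefore at most $\tau+\tau\|u\|_\Gamma r_\Gamma(x)$.
\end{proof}

The next lemma is used for Example~\ref{ex:hidden} and for the lower bounds.

\begin{lemma}\label{lem:cube}
Let $\X=[-1,1]^d$ and let $W$ be a fixed subspace of dimension at most $K$. Let $c$ be a random vector supported on a fixed set $G$ of $s$ coordinates, with $\EE[cc^\top]\preceq\gamma I$. Then $\EE\,v_W(c)\le\sqrt{\gamma Ks}$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projector of $\RR^G$ onto $\{x_G:x\in W\}$. For $x\in\X\cap W$, we have $c^\top x=(\Pi c_G)^\top x_G\le\sqrt s\,\|\Pi c_G\|_2$. Finally, $\EE\|\Pi c_G\|_2^2\le\gamma\tr\Pi\le\gamma K$.
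\end{proof}

\begin{proof}[Verification of Example~\ref{ex:hidden}]
Each $c_i$ has the sign of $z_i$, so $z$ is the unique optimizer. Also $\EE c^\top z=d$ and $\EE c^\top\sigma=(1-\xi)d$. A proper affine subspace contains at most half of the vertices of the cube. Now draw $\sigma$ uniformly. The training optimizers are independent of the test cost, which satisfies $\EE[cc^\top]\preceq2I$. Lemma~\ref{lem:cube} bounds the expected value by $\sqrt{2Kd}$ on average over $\sigma$, and hence for some $\sigma$. For the last claim, let $V$ be the line through $\sigma$. Since $v_V\le2d$, Theorem~\ref{thm:main} gives $\EE_c\hat v\ge(1-\xi-2\sqrt\Delta)d$. Take $n\ge dL$ and $K\ge8CL/\xi^2$.
\end{proof}

\subsection{Proofs for Subsection~\ref{sec:learning}}

We first show that the residuals are short in every inscribed ellipsoid, for any sequence of costs.

\begin{lemma}[Volume potential]\label{lem:potential}
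Let $H_t=\sum_{s\le t}u_su_s^\top$ and $\Phi_t(S)=\log\det S+\frac14\langle H_t,S\rangle$, and let $S_t$ maximize $\Phi_{t-1}$ over $\Sc$. If $u_t^\top S_tu_t\le2$ for $t=1,\dots,T'$, then
\[
\sum_{t=1}^{T'}\|u_t\|_\Gamma^2\le6(T'+d)\qquad\text{for every }\Gamma\in\Sc .
\]
\end{lemma}

\begin{proof}
The set $\Sc$ is compact and contains a positive definite matrix, so $S_t$ exists and is positive definite. Let $F_t=\max_\Sc\Phi_t$. First-order optimality gives
\begin{equation}\label{eq:foc}
\bigl\langle S_t^{-1}+\tfrac14H_{t-1},\,S-S_t\bigr\rangle\le0\qquad(S\in\Sc).
\end{equation}
For positive definite $S\in\Sc$, set $Y=S_t^{-1/2}SS_t^{-1/2}$. Then \eqref{eq:foc} implies
\begin{equation}\label{eq:bregman}
\Phi_{t-1}(S)-F_{t-1}\le\log\det Y-\tr Y+d .
\end{equation}
Let $z=\frac12S_t^{1/2}u_t$ and $W=I-zz^\top$. Since $\|z\|_2^2\le1/2$, the matrix $W$ is positive definite and $\det W\ge1/2$. Adding $\frac14u_t^\top Su_t=z^\top Yz$ to \eqref{eq:bregman} yields
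\[
\Phi_t(S)-F_{t-1}\le\log\det Y-\tr(WY)+d\le-\log\det W\le\log2 .
\]
The middle step applies $\log\mu\le\mu-1$ to the eigenvalues of $W^{1/2}YW^{1/2}$. Hence $F_{T'}\le F_0+T'\log2$.

On the other hand, evaluating $\Phi_{T'}$ at $(S_1+\Gamma)/2\in\Sc$ gives
\[
F_{T'}\ge F_0-d\log2+\tfrac18\langle H_{T'},\Gamma\rangle .
\]
Combine the two bounds and use $8\log2<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
If $K\ge d$, the shortfall is zero. If $\tau>1$, then $\Delta\ge1$ and \eqref{eq:cert} is trivial. We therefore assume $\tau\le1$ and $K<d\le m$. In particular, $m\ge2$ and $L>1$. For a pair $(\Gamma,q)$, write
\[
\psi(\lambda,c)=\frac{\phi(\lambda,c^\top q(c))}{\max\{1,r_\Gamma(q(c))\}}\in[0,1].
\]
This function is nonincreasing in $\lambda$, and it vanishes when $r_\Gamma(q(c))=\infty$.

\smallskip\noindent\textit{(i) One run.}
For the analysis only, extend a run by one more independent cost $c_{T+1}$ and its residual. Proposition~\ref{prop:residual} gives $u_t^\top S_tu_t\le2\|u_t\|_{\Sigma_t}^2\le2$. The same proposition and Lemma~\ref{lem:potential} then give
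\[
\sum_{t=1}^{T+1}\psi\bigl(N_\tau(\Sigma_t,c_t),c_t\bigr)^2\le2\tau^2\sum_{t=1}^{T+1}\bigl(1+\|u_t\|_\Gamma^2\bigr)\le14\tau^2(T+1+d).
\]
Let $\Sigma$ have the common law of the matrices $\Sigma^{(i)}=M^{(i)}M^{(i)\top}$, and let $c$ be an independent cost. Each $c_t$ is independent of $\Sigma_t$, and $T+1\ge(n+1)/J$. Taking expectations and dividing by $T+1$, we obtain
\begin{equation}\label{eq:onerun}
\EE\,\psi\bigl(N_\tau(\Sigma,c),c\bigr)^2\le14\tau^2\Bigl(1+\frac{dJ}{n+1}\Bigr).
\end{equation}

\smallskip\noindent\textit{(ii) A deterministic benchmark.}
Let $\nu(c)=\inf\{\lambda:\PP_\Sigma[N_\tau(\Sigma,c)\le\lambda]\ge1/4\}$. Then
\[
\PP_\Sigma[N_\tau(\Sigma,c)\le\nu(c)]\ge\tfrac14,\qquad \PP_\Sigma[N_\tau(\Sigma,c)<\nu(c)]\le\tfrac14 .
\]
The function $\nu$ depends neither on the realized training costs nor on $(\Gamma,q)$. By monotonicity, $\psi(\nu(c),c)^2\le4\,\EE_\Sigma\psi(N_\tau(\Sigma,c),c)^2$. Thus, for every $(\Gamma,q)$, \eqref{eq:onerun} gives
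\begin{equation}\label{eq:benchmark}
\EE_c\,\psi(\nu(c),c)^2\le56\tau^2\Bigl(1+\frac{dJ}{n+1}\Bigr).
\end{equation}

\smallskip\noindent\textit{(iii) The output attains the benchmark.}
Fix $c$, and let $\bar\Sigma=J^{-1}\sum_i\Sigma^{(i)}\in\Sc$. Put $\lambda=N_{\tau/2}(\bar\Sigma,c)$. Let $y$ attain this value in \eqref{eq:surrogate}, and let $w=c-A^\top y$. Then
\[
\frac1J\sum_{i=1}^J\|w\|_{\Sigma^{(i)}}^2\le\frac{\tau^2\lambda^2}4 .
\]
At least $3J/4$ of the runs therefore have $\|w\|_{\Sigma^{(i)}}\le\tau\lambda$, and hence $N_\tau(\Sigma^{(i)},c)\le\lambda$. If $\lambda<\nu(c)$, all these runs fall strictly below $\nu(c)$. The runs are independent, so Hoeffding's inequality bounds the probability of this event by $e^{-J/2}\le(\delta/m)^2$.

Now condition on the runs. Apply Proposition~\ref{prop:round} with parameter $\tau/2$ to $M=J^{-1/2}[M^{(1)}\cdots M^{(J)}]$ and the stacked sign matrices. Here $MM^\top=\bar\Sigma$ and $\range(M\Xi)=\range(U)$. Since $K\tau^2/432\ge4L$, we have $\hat v(c)\ge\lambda$ except with probability $4(m+1)(\delta/m)^4$. Altogether,
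\[
\PP[\hat v(c)<\nu(c)]\le(\delta/m)^2+8m(\delta/m)^4\le\delta/m .
\]
By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the output satisfies $P_c[\hat v(c)<\nu(c)]\le1/m$. This event does not involve $(\Gamma,q)$. On it, \eqref{eq:benchmark} gives, for all $(\Gamma,q)$,
\[
\EE_c\,\psi(\hat v(c),c)^2\le56\tau^2\Bigl(1+\frac{dJ}{n+1}\Bigr)+\frac1m\le\Delta .
\]
The last step uses $\tau^2\le43^2L/K$, $J\le5L$ and $1/m\le L/K$.

\smallskip\noindent\textit{(iv) Running time.}
Below, $\operatorname{poly}$ denotes a polynomial in the input length that does not depend on the iteration. Since $\X$ is a rational polytope with the origin in its interior, $S_1\succeq2^{-\operatorname{poly}}I$ and every $S\in\Sc$ satisfies $S\preceq2^{\operatorname{poly}}I$. Taking $S=S_1$ in \eqref{eq:foc} and using Lemma~\ref{lem:potential}, we get
\[
\tr(S_t^{-1}S_1)\le d+\tfrac14\langle H_{t-1},S_t\rangle\le3(t+d).
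\]
Hence all eigenvalues of all $S_t$ lie between $2^{-\operatorname{poly}}$ and $2^{\operatorname{poly}}$.

Lines~\ref{line:ellipsoid} and~\ref{line:residual} are therefore well-bounded convex problems. The ellipsoid method solves them to additive error $2^{-\operatorname{poly}}$ in polynomial time \citep{gls1988}. By \eqref{eq:bregman}, any feasible $S$ whose value is within $10^{-3}$ of the maximum satisfies $0.9S_t\preceq S\preceq1.1S_t$. An approximate Cholesky factor of $\frac34S$ is then a valid $M_t$. The value \eqref{eq:surrogate} is at least $2^{-\operatorname{poly}}$, so an approximate minimizer $y\ge0$ yields \eqref{eq:approxdual}. Both requirements leave room to round $M_t$, $y$ and $\lambda$ to a fixed grid of mesh $2^{-\operatorname{poly}}$. Bit lengths thus stay polynomial over all iterations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Theorem~\ref{thm:cert}. Let $V$ have dimension $k\ge1$, and let $q$ be any measurable map into $\X\cap V\cap\gamma\B$, where $\gamma\ge1$. Theorem~\ref{thm:john} gives $\Gamma\in\Sc$ with $r_\Gamma(q(c))\le\gamma\sqrt k$ for all $c$. By \eqref{eq:cert},
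\begin{equation}\label{eq:johnstep}
\EE_c\,\phi(\hat v(c),c^\top q(c))^2\le\gamma^2k\Delta .
\end{equation}
Take $\gamma=\kappa$, and let $q(c)$ be the first optimal vertex of $\X\cap V$ in a fixed ordering.
\end{proof}

\subsection{Proofs for Subsection~\ref{sec:general}}

\begin{proof}[Proof of Corollary~\ref{cor:tolerance}]
The set $\X^\theta$ is a polytope in which $x_0$ has slack at least $\theta\omega_j>0$ in constraint $j$. Every $x\in\X$ satisfies $|A_j(x-x_0)|\le\omega_j$. Hence $\X-x_0\subseteq\theta^{-1}\B^\theta$, where $\B^\theta$ is the symmetric core of $\X^\theta-x_0$. Apply \eqref{eq:johnstep} to $\X^\theta$ with $\gamma=1/\theta$, taking $q(c)$ to be an optimizer over $(\X-x_0)\cap V$.
\end{proof}

For Theorem~\ref{thm:balanced}, we replace John's ellipsoid by one adapted to the competing rule. The next lemma is the change of basis of \citet{lewis1978}. We include its short proof.

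\begin{lemma}\label{lem:lewis}
Let $q$ be a bounded random vector in a subspace of dimension at most $k$, with $\EE|a_j^\top q|\le\gamma$ for all $j$. Then some $\Gamma\in\Sc$ satisfies $\EE\,r_\Gamma(q)\le\gamma k$.
\end{lemma}

\begin{proof}
The claim is trivial if $q=0$ almost surely. Otherwise, after decreasing $k$, write $q=Wz$, where $z\in\RR^k$ is not almost surely contained in a proper subspace. Then $Q\mapsto\EE\|Qz\|_2$ is a norm on $k\times k$ matrices. Choose $Q$ maximizing $|\det Q|$ subject to $\EE\|Qz\|_2\le k$, and replace $(W,z)$ by $(WQ^{-1},Qz)$. Now $\EE\|z\|_2=k$. For every matrix $H$, the function
\[
t\mapsto\log\det(I+tH)-k\log\EE\|(I+tH)z\|_2
\]
has a local maximum at $t=0$. Differentiating gives $\EE[zz^\top/\|z\|_2]=I$, where the ratio is taken to be zero at $z=0$. For $g=W^\top a_j$, it follows that
\[
\|g\|_2^2=\EE\bigl[(g^\top z)^2/\|z\|_2\bigr]\le\|g\|_2\,\EE|g^\top z|\le\gamma\|g\|_2 .
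\]
Thus $\Gamma=\gamma^{-2}WW^\top$ belongs to $\Sc$, and $r_\Gamma(q)\le\gamma\|z\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
\textit{(i) The anchor.}
A convex body with centroid $g$ satisfies $-(\X-g)\subseteq d(\X-g)$, by the Minkowski--Radon inequality. Hence $s_j(g)\ge\omega_j/(d+1)$ for all $j$. After computing the $\omega_j$, one more LP finds a point $x^{\mathrm c}$ satisfying these inequalities. Let $\hat x$ be the average of the optimizers of the first $n_0=\lceil8(d+1)L\rceil$ costs, and set $x_0=(x^{\mathrm c}+\hat x)/2$. This is an interior point.

If $\bar s_j=\omega_j/(d+1)$, then $s_j(x_0)\ge\bar s_j/2$. Otherwise, the variables $s_j(x^\star(c_i))/\omega_j\in[0,1]$ have mean $\bar s_j/\omega_j>1/(d+1)$. Chernoff's bound then gives $s_j(\hat x)\ge\bar s_j/2$ except with probability $e^{-n_0/(8(d+1))}\le\delta/m$. So, with probability at least $1-\delta$,
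\[
s_j(x_0)\ge\bar s_j/4\qquad\text{for all }j .
\]

\smallskip\noindent\textit{(ii) The subspace.}
Run Algorithm~\ref{alg:main} with anchor $x_0$ on the remaining costs. Since $n-n_0+1\ge dL$, the certificate \eqref{eq:cert} holds with $\Delta\le2CL/K$, except with probability $\delta$.

Given a $\Lambda$-balanced rule, let $\tilde q=q-x_0$ on $E$ and $\tilde q=0$ elsewhere. This map takes values in $\X-x_0$ and in a linear subspace of dimension at most $k+1$. In anchored coordinates, $a_j^\top\tilde q=1-s_j(q)/s_j(x_0)$ on $E$. Therefore $\EE_c|a_j^\top\tilde q|\le1+4\Lambda$. Lemma~\ref{lem:lewis} provides $\Gamma\in\Sc$ such that $R=\max\{1,r_\Gamma(\tilde q)\}$ satisfies
\[
\EE_cR\le1+(k+1)(1+4\Lambda)\le11k\Lambda .
\]
Let $f=\phi(\hat v(c),c^\top\tilde q(c))\in[0,1]$. By H\"older's inequality and \eqref{eq:cert},
\[
\EE_cf\le\EE_c\bigl[(f/R)^{2/3}R^{2/3}\bigr]\le\bigl(\EE_c(f/R)^2\bigr)^{1/3}(\EE_cR)^{2/3}\le\bigl(121\,k^2\Lambda^2\Delta\bigr)^{1/3}.\qedhere
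\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:changing}]
Lemma~\ref{lem:dual} and Proposition~\ref{prop:residual} apply to each instance with its own matrix $A'$. The proof of Proposition~\ref{prop:round} needs two facts about the feasible region. The ellipsoid of $\Sigma$ must lie in $\X'$, and we need $\|\hat x-x\|_{\X'}\le\max_j|a_j^\top(\hat x-x)|$. Both follow from $\B\subseteq\X'$. Lemma~\ref{lem:potential} involves only $\Sc$. The proof of Theorem~\ref{thm:cert} therefore goes through with $c$ replaced by the pair $(c,\X')$, for maps $q$ with $q(c,\X')\in\X'$. Since $\X'\subseteq\kappa\B$, \eqref{eq:johnstep} applies with $\gamma=\kappa$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textit{(i) The term $kd/(K(n+1))$.}
Let $s=4K$, and choose $p=\lfloor d/s\rfloor\ge2$ disjoint blocks of $s$ coordinates. Draw $\sigma^1,\dots,\sigma^k$ independently and uniformly from $\{\pm1\}^d$, and let $V$ be their span. The cost of type $(i,b)$ equals $\sigma^i$ on block $b$ and zero elsewhere. Its optimal value is $s$, which is attained at $\sigma^i\in V$.

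There are $h=kp-1\ge kd/(16K)$ types other than $(1,1)$. Give each of them probability $\mu=1/(2\max\{n+1,h\})$, and give the remaining mass to type $(1,1)$. Each of these $h$ types is absent from the training sample with probability at least $1-n\mu\ge1/2$. Conditional on its absence, its signs are uniform and independent of the learner's output. Lemma~\ref{lem:cube} then gives $\EE\hat v\le\sqrt{Ks}=s/2$ for this cost, so $\EE\ell_V^2\ge1/4$ by Jensen's inequality. Summing over the types,
\[
\EE\,\ell_V(c)^2\ge\frac{h\mu}8\ge\frac1{256}\min\Bigl\{1,\frac{kd}{K(n+1)}\Bigr\}.
\]
This holds on average over the signs, and hence for some choice of them.

\smallskip\noindent\textit{(ii) The term $k/K$.}
Let $s$ be a power of two with $4K\le s<8K$. Let $P_c$ be uniform on the rows of an $s\times s$ Hadamard matrix, padded with zeros. Then $\EE[cc^\top]\preceq I$. By Lemma~\ref{lem:cube}, every possible output satisfies $\EE_c\hat v\le s/2$, and thus $\EE_c(1-\hat v/s)^2\ge1/4$. Let $V$ be spanned by $k$ uniformly chosen distinct rows, independently of the learner. Each chosen row has $v_V=s$, so $\EE\,\ell_V(c)^2\ge k/(4s)\ge k/(32K)$. Again some fixed $V$ attains this bound.

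The theorem follows from (i), (ii) and the inequality $\min\{1,a+b\}\le2\max\{a,\min\{1,b\}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A projection game consists of a bipartite graph on $I\cup W$, alphabets $[Q]$ and $[Q']$, and a map $\pi_e:[Q]\to[Q']$ for each edge $e$. A labeling $\sigma$ satisfies $e=(i,w)$ if $\pi_e(\sigma(i))=\sigma(w)$. The value of the game is the largest fraction of edges satisfied by a labeling. We use the following consequence of the PCP theorem \citep{arora1998} and parallel repetition \citep{raz1998}. There is $\beta>0$ such that a 3SAT formula of size $N$ and an integer $t\ge1$ can be converted, in time $N^{O(t)}$, into a game with $Q=7^t$ and $Q'=2^t$. Its value is $1$ if the formula is satisfiable, and at most $2^{-\beta t}$ otherwise.

\smallskip\noindent\textit{(i) The LPs.}
Consider the polytopes
\[
\Z=\Bigl\{z\in\RR^{I\times[Q]}:\sum_a|z_{ia}|\le1\ \ \forall i\Bigr\},\qquad
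\Z^+=\Bigl\{(x^+,x^-)\ge0:\sum_a(x^+_{ia}+x^-_{ia})\le1\ \ \forall i\Bigr\}.
\]
The first is centrally symmetric and has $m=|I|2^Q$ constraints. The second is a product of simplices with $m=|I|(2Q+1)$, and it has $\kappa=2Q$ about its centroid. The linear map $z=x^+-x^-$ sends $\Z^+$ onto $\Z$ and sends the centroid to zero.

To sample a cost, take the endpoint $w\in W$ of a uniform edge, and an independent uniform function $f:[Q']\to\{\pm1\}$. Set
\[
c^\top z=\EE_{e=(i,w)\mid w}\sum_af(\pi_e(a))\,z_{ia},
\]
where $e$ is uniform among the edges at $w$. On $\Z^+$, use the same objective with $z=x^+-x^-$. The optimum is always at most one.

\smallskip\noindent\textit{(ii) Satisfiable formulas.}
Let $\sigma$ satisfy every edge, and let $z^\sigma_{ia}=1\{a=\sigma(i)\}$. Then $c^\top z^\sigma=f(\sigma(w))\in\{\pm1\}$. One of the two points $\pm z^\sigma$ is therefore optimal, with value one, for every cost. In $\Z^+$, the corresponding points are $(z^\sigma,0)$ and $(0,z^\sigma)$. In both cases, the two points lie in a subspace of dimension at most two through the anchor.

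\smallskip\noindent\textit{(iii) Unsatisfiable formulas.}
Fix $z\in\Z$ and let
\[
p_w(b)=\EE_{e=(i,w)\mid w}\sum_{a\in\pi_e^{-1}(b)}|z_{ia}|,\qquad\text{so that }\sum_bp_w(b)\le1 .
\]
Averaging over $f$ gives
\[
\EE_c(c^\top z)^2\le\EE_w\sum_bp_w(b)^2\le\EE_w\max_bp_w(b)\le2^{-\beta t}.
\]
To see the last inequality, give $i$ the label $a$ with probability at least $|z_{ia}|$, and give $w$ a label maximizing $p_w$. This labeling satisfies at least an $\EE_w\max_bp_w(b)$ fraction of the edges in expectation.

Now let $V'$ be a subspace of $z$-space of dimension at most $K$. Choose a basis $z^1,z^2,\dots$ of $V'$ inside $\Z$ with the largest absolute determinant. By Cramer's rule, every point of $\Z\cap V'$ has coefficients in $[-1,1]$ in this basis. Consequently,
\[
\EE_c\,v_{V'}(c)\le\sum_l\EE_c|c^\top z^l|\le K2^{-\beta t/2}.
\]
The same bound holds for subspaces of $\Z^+$ through the anchor, by passing to their images in $z$-space.

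\smallskip\noindent\textit{(iv) The reduction.}
Suppose that a weak learner has budget $K\le2^{\beta t/2}/20$ on one of these polytopes. Run it for its allotted time, and reject unless it outputs a subspace of dimension at most $K$. Estimate $\EE_c\hat v\in[0,1]$ to within $1/50$ by solving a constant number of sampled reduced LPs. For a satisfiable formula, $\EE_c\hat v\ge1/10$ with probability at least $2/3$. For an unsatisfiable formula, $\EE_c\hat v\le1/20$ always. Comparing the estimate with $3/40$ and repeating therefore decides 3SAT with bounded error, in time polynomial in $N^t$ and $m$.

It remains to choose $t$. Set $\alpha=\beta/6$, so that $7^\alpha<2^{\beta/2}$. For (a) and (b), use $\Z^+$ with $t=\lceil(\log N)^{1/\varepsilon}\rceil$, taking $\varepsilon=1/2$ in (b). Then $\log m=O(t^{1+\varepsilon})$. The two budgets are $2^{O(t^{1-\varepsilon^2})}$ and $7^{\alpha t}t^{O(1)}$, respectively. For (c), use $\Z$ with $t=\lceil\log_2\log_2N\rceil$. Then $\log m=O(7^t)$, and the budget is $O(7^{\alpha t})$. In each case, the budget is below $2^{\beta t/2}/20$ for large $N$, and the running time is $2^{\operatorname{polylog}N}$. For a constant budget, a sufficiently large constant $t$ works on either polytope, and the running time is polynomial.
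\end{proof}

\begin{thebibliography}{99}

\bibitem[Achlioptas(2003)]{achlioptas2003}
D.~Achlioptas. Database-friendly random projections: Johnson--Lindenstrauss with binary coins. \emph{Journal of Computer and System Sciences}, 66(4), 2003.

\bibitem[Arora et~al.(1998)]{arora1998}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3), 1998.

\bibitem[Bellare and Rogaway(1995)]{bellare1995}
M.~Bellare and P.~Rogaway. The complexity of approximating a nonlinear program. \emph{Mathematical Programming}, 69, 1995.

\bibitem[Bennouna et~al.(2026)]{bennouna2026}
O.~Bennouna, A.~Bennouna, S.~Amin, and A.~Ozdaglar. Data informativeness in linear optimization under uncertainty. arXiv:2602.15365, 2026.

\bibitem[Christiano(2014)]{christiano2014}
P.~Christiano. Online local learning via semidefinite programming. In \emph{STOC}, 2014.

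\bibitem[Clarkson(1995)]{clarkson1995}
K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42(2), 1995.

\bibitem[D'Ambrosio et~al.(2020)]{dambrosio2020}
C.~D'Ambrosio, L.~Liberti, P.-L. Poirion, and K.~Vu. Random projections for quadratic programs. \emph{Mathematical Programming}, 183, 2020.

\bibitem[Dey and Xu(2026)]{dey2026}
S.~S. Dey and J.~Xu. Random projection with linear equalities and inequalities. arXiv:2610.09324, 2026.

\bibitem[Feige and Lov\'asz(1992)]{feige1992}
U.~Feige and L.~Lov\'asz. Two-prover one-round proof systems: their power and their problems. In \emph{STOC}, 1992.

\bibitem[Gr\"otschel et~al.(1988)]{gls1988}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[Hazan et~al.(2012)]{hazan2012}
E.~Hazan, S.~Kale, and S.~Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In \emph{COLT}, 2012.

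\bibitem[Iwata and Sakaue(2025)]{iwata2025}
T.~Iwata and S.~Sakaue. Learning to generate projections for reducing dimensionality of heterogeneous linear programming problems. In \emph{ICML}, 2025.

\bibitem[John(1948)]{john1948}
F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}. Interscience, 1948.

\bibitem[Lacotte et~al.(2019)]{lacotte2019}
J.~Lacotte, M.~Pilanci, and M.~Pavone. High-dimensional optimization in adaptive random subspaces. In \emph{NeurIPS}, 2019.

\bibitem[Lee and Shraibman(2009)]{lee2009}
T.~Lee and A.~Shraibman. An approximation algorithm for approximation rank. In \emph{IEEE Conference on Computational Complexity}, 2009.

\bibitem[Lewis(1978)]{lewis1978}
D.~R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica}, 63, 1978.

\bibitem[Linial et~al.(2007)]{linial2007}
N.~Linial, S.~Mendelson, G.~Schechtman, and A.~Shraibman. Complexity measures of sign matrices. \emph{Combinatorica}, 27(4), 2007.

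\bibitem[Nguyen and Nguyen(2025)]{nguyen2025}
A.~T. Nguyen and V.~A. Nguyen. Provably data-driven projection method for quadratic programming. arXiv:2509.04524, 2025.

\bibitem[Raz(1998)]{raz1998}
R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3), 1998.

\bibitem[Sakaue and Oki(2024)]{sakaue2024}
S.~Sakaue and T.~Oki. Generalization bound and learning methods for data-driven projections in linear programming. In \emph{NeurIPS}, 2024. arXiv:2309.00203.

\bibitem[Vu et~al.(2018)]{vu2018}
K.~Vu, P.-L. Poirion, and L.~Liberti. Random projections for linear programming. \emph{Mathematics of Operations Research}, 43(4), 2018.

\bibitem[Vu et~al.(2026)]{vu2026}
K.~Vu, L.~Liberti, P.-L. Poirion, M.~Roland, and A.~Takeda. Rank transitions in randomly projected linear programs. arXiv:2612.27399, 2026.

\bibitem[Ye et~al.(2026)]{ye2026learning}
Y.~Ye, S.~Amin, and A.~Ozdaglar. Learning decision-sufficient representations for linear optimization. arXiv:2603.18551, 2026.

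\bibitem[Ye and Bennouna(2026)]{ye2026solving}
Y.~Ye and O.~Bennouna. Solving linear and integer programs faster using data. arXiv:2605.25635, 2026.

\end{thebibliography}

\end{document}
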